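# Limit Laws for Singularly Perturbed Mixed-Integer Linear Programs with Rational Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study mixed-integer linear programs whose data, including the constraint matrix, are rational functions with rational coefficients of a small parameter $\varepsilon\in\mathbb R^d$. It is undecidable whether the optimal value converges as $\varepsilon\downarrow0$, even for $d=1$. Our main result is that the value always converges in distribution, in $[-\infty,\infty]$, if $\varepsilon=\delta\xi$, where $\xi$ has a density and $\delta\downarrow0$. The feasible set also converges in distribution. For almost every direction of perturbation, its limit is described by finitely many mixed-integer systems over random lattices, obtained by constraint augmentation. No rank, Slater or boundedness condition is needed, but one irrational coefficient can destroy the convergence. If the linear relaxation is bounded for each small $\varepsilon$, then the integrality gap, when positive and finite, is in probability of the order $\|\varepsilon\|^\rho$ for one of finitely many rational numbers $\rho$.

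## 1 Introduction

A small change in the constraint matrix of a linear program can cause a jump in its optimal value. Singular perturbation theory therefore looks for a limiting program, free of the small parameter, to replace the unperturbed one (see [17]). Avrachenkov, Burachik, Filar and Gaitsgory [2] showed that jumps are caused by a failure of the Slater condition as well as by a loss of rank. They constructed the limiting program by adding constraints until an extended Slater condition holds.

This paper addresses the same question when some variables are integer. If those variables stay in a fixed bounded set, one only has to compare finitely many linear programs. The difficulty arises when their range grows as the parameter vanishes, as it does under the constraints $\varepsilon_1x_1+\dots+\varepsilon_dx_d\le1$, $x\ge0$.

Three kinds of results are available. For a fixed matrix and a large right-hand side there is Gomory's asymptotic theory [10], with a distributional version due to Oertel, Paat and Weismantel [16]. If the data of an integer program are integer polynomials in one *integer* parameter, the optimal value is eventually quasi-polynomial (Shen [21]; see also [4], [6]). This covers the values $\varepsilon=1/k$, $k\in\mathbb N$, which can be quite untypical (see Example 2.1). Finally, limit laws given by random lattices are known for particular problems, such as Frobenius numbers [13] and smallest denominators [8], [14]. We know of no earlier limit theorem for general integer programs whose matrix depends on real parameters.

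Specifically, we consider the programs

$$F^*(\varepsilon)\stackrel{\rm def}{=}\sup\{\langle c(\varepsilon),x\rangle : x\in\theta(\varepsilon)\},\qquad \varepsilon\in\mathbb R^d,\tag{1.1}$$

where $\sup\emptyset=-\infty$ and

$$\theta(\varepsilon)\stackrel{\rm def}{=}\{x\in\mathbb Z^p\times\mathbb R^{n-p} : A(\varepsilon)x\le b(\varepsilon)\}.\tag{1.2}$$

Since feasible points may be large, we allow them to be centered, rescaled and projected. Let $\|\cdot\|$ be the maximum norm and $|\cdot|$ the Euclidean norm. Given an $s\times n$ matrix $E(\varepsilon)$, a vector $e(\varepsilon)$ and a number $\rho$, put

$$S(\varepsilon)\stackrel{\rm def}{=}{\rm cl}\,\{\|\varepsilon\|^{-\rho}(E(\varepsilon)x-e(\varepsilon)) : x\in\theta(\varepsilon)\}\subset\mathbb R^s.\tag{1.3}$$

The set $\theta(\varepsilon)$ itself is a special case. Our aim is to find the limit of $S(\varepsilon)$.

Let $X_r=SL_r(\mathbb R)/SL_r(\mathbb Z)$ be the space of lattices of covolume one in $\mathbb R^r$. A law on a product $\prod X_{r_i}$ is *homogeneous* if it is the invariant probability measure on a closed orbit of a closed subgroup of $\prod SL_{r_i}(\mathbb R)$.

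**Definition 1.1** *A lattice program consists of finitely many triples $(B_i,C_i,\pi_i)$ of constant real matrices and of random lattices $\Lambda_i$ with a homogeneous joint law. Its feasible set is the random closed set*

$$\Theta=\bigcup_i{\rm cl}\,\{C_iy : B_iy>0,\ \ \mathbf 1^Ty=1,\ \ \pi_iy\in\Lambda_i\}.\tag{1.4}$$

Each term in (1.4) is a mixed-integer linear system in which a basis of $\Lambda_i$ supplies the coefficients of the integer variables.

We show that, for rational data and a perturbation with a density, the limit is given by lattice programs. The main external tool is an equidistribution theorem of Bersudsky, Shah and Xing [3], which extends theorems of Ratner [18] and Shah [20]. We also use ordered fields of rational functions as in Jeroslow [11], branching on thin directions as in Lenstra [12], and Harder–Narasimhan filtrations as they are used in Diophantine approximation [5], [9]. The theorem of [3] applies to one curve of lattices that does not degenerate. Our task is to handle degenerating lattices, several parameters, and integer points on the boundary of the limiting polyhedron.

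Section 2 contains two examples and the main result (Theorem 2.1). Section 3 introduces an integer Slater condition, which is used in Section 4 to prove the theorem. Section 5 determines the possible orders of the integrality gap when the relaxations are bounded (Theorem 5.1). Section 6 shows that the existence of an ordinary limit is undecidable (Theorem 6.1).

Limits of sets are taken in the sense of Kuratowski and Painlevé. Thus $S_j\to S$ if every point of $S$ is a limit of points $w_j\in S_j$, and $S$ contains all subsequential limits of points of the $S_j$. The closed subsets of $\mathbb R^s$, including the empty set, then form a compact metrizable space (see [19, Chapter 4]). Convergence in distribution of sets refers to this space.

## 2 Limiting lattice programs

We use the following assumptions.

**Assumption $(H_1)$:** *The entries of $A,b,c,E,e$ are rational functions of $\varepsilon$ with rational coefficients, and $\rho\in\mathbb Q$.*

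**Assumption $(H_2)$:** *$\varepsilon=\delta\xi$, where $\delta>0$ and $\xi$ is a random vector with a density on $\mathbb R^d$.*

Assumption $(H_1)$ covers the linear perturbations $A^{(0)}+\varepsilon A^{(1)}$ of [2] when the matrices are rational. It also covers the addition of a separate noise variable to any chosen entries of a rational program.

**Example 2.1** Let $\varepsilon=1/t>0$, and minimize $x_1$ over $x\in\mathbb Z^2$ subject to

$$x_1\ge1,\qquad 0\le x_1-\varepsilon x_2\le\varepsilon^2x_1.$$

The minimum is the least denominator of a fraction in $[t-1/t,\,t]$. It equals $1$ whenever $t$ is an integer. Put

$$y=\varphi(t)\begin{pmatrix}x_1\\-x_2\end{pmatrix},\qquad \varphi(t)=\begin{pmatrix}t^{-1/2}&0\\ t^{3/2}&t^{1/2}\end{pmatrix}.$$

The constraints become $0\le y_2\le y_1$, $y\ne0$. Since $|\varphi(t)v|\to\infty$ for all $v\ne0$, the group $H$ in Theorem 3.1 below fixes no nonzero vector, and so $H=SL_2(\mathbb R)$. Hence, under $(H_2)$ with $\xi>0$, the minimum multiplied by $\varepsilon^{1/2}$ converges in distribution to

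$$\min\{y_1 : y\in\Lambda,\ 0<y_2<y_1\},$$

where $\Lambda$ has the invariant law on $X_2$ (compare [8], [14]). The typical value is therefore of order $\varepsilon^{-1/2}$.

**Example 2.2** Minimize $\varepsilon x_1$ over $x\in\mathbb Z^2$ subject to $x_1\ge1$ and $|\sqrt2x_1-x_2|\le\varepsilon$. Let $\alpha=1+\sqrt2$. For $\alpha^{-k}\le\varepsilon<\alpha^{1-k}$, the optimal $x_1$ is the $k$th Pell number, which is asymptotic to $\alpha^k/\sqrt8$. Take $\xi$ uniform on $[1,1.1]$. The value tends to $\xi/\sqrt8$ along $\delta=\alpha^{-k}$ and to $2\xi/\sqrt8$ along $\delta=2\alpha^{-k}$. Thus the coefficients in $(H_1)$ cannot be arbitrary algebraic numbers.

**Theorem 2.1** *Let Assumption $(H_1)$ hold. For almost every $\omega$ with $\|\omega\|=1$ there is a lattice program, with feasible set $\Theta_\omega$, such that the following statements hold as $\delta\downarrow0$ for every $\xi$ satisfying $(H_2)$.*

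*(i) $S(\delta\xi)$ converges in distribution to $\Theta_{\xi/\|\xi\|}$, the set obtained by drawing first the direction and then the lattices.*

*(ii) The probability that $\theta(\delta\xi)\ne\emptyset$ converges.*

*(iii) Let $s=1$, $E=c^T$ and $Y(\varepsilon)=\|\varepsilon\|^{-\rho}(F^*(\varepsilon)-e(\varepsilon))$. Then $Y(\delta\xi)$ converges in distribution in $[-\infty,\infty]$. If $Y$ is bounded above near $0$, the limit is $\sup\Theta_{\xi/\|\xi\|}$.*

**Remark 2.1** The choice $\rho=0$, $e=0$ in (iii) gives the convergence of $F^*(\delta\xi)$. If $p=0$, all lattices in the construction equal $\mathbb Z$ and $\Theta_\omega$ is deterministic, as in linear programming. The theorem gives no rate of convergence, and we do not claim an algorithm for computing the limit law.

## 3 Integer Slater condition

By conditioning, permuting coordinates and changing signs, we may assume that $\xi_1=\|\xi\|$. Fix a positive integer $q$ with $q\rho\in\mathbb Z$, and write

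$$\varepsilon=t^{-q}(1,u),\qquad u\in(-1,1)^{d-1}.$$

The data and the factor $\|\varepsilon\|^{-\rho}=t^{q\rho}$ then belong to the field $\mathbb K=\mathbb Q(t,u)$. Under $(H_2)$ we have $t=T\sigma$, where $T=\delta^{-1/q}\to\infty$ and the pair $(\sigma,u)$ has a fixed density.

Freezing $u$ would produce irrational data, as in Example 2.2. We let $u$ drift slowly instead. For a large integer $D$, specified below, put

$$\eta(t)=(t^{-\kappa},t^{-\kappa D},\dots,t^{-\kappa D^{d-2}}),\qquad \kappa=\frac1{2(p+1)D^{d-1}}.$$

If $d=1$, both $u$ and $\eta$ are absent.

**Lemma 3.1** *Let $T_j\to\infty$, and let $\Phi_j(t,u)$ be uniformly bounded Borel functions. Suppose that, for almost every $u_0\in(-1,1)^{d-1}$ and every positive random variable $\sigma'$ with a density,*

$$\mathbb E\,\Phi_j(T_j\sigma',u_0+\eta(T_j\sigma'))\to\phi(u_0).$$

*Then $\mathbb E\,\Phi_j(T_j\sigma,u)\to\mathbb E\,\phi(u)$.*

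**Proof.** If $(\sigma,u)$ has density $f$, then $(\sigma,u+\eta(T_j\sigma))$ has density $f(\sigma,u-\eta(T_j\sigma))$. The latter tends to $f$ in $L^1$, by continuity of translations and dominated convergence. So we may replace $u$ by $u+\eta(T_j\sigma)$. Now condition on $u$ and use dominated convergence again. $\square$

From now on, fix $u_0$ with coordinates algebraically independent over $\mathbb Q$. Almost every $u_0$ has this property. We evaluate elements of $\mathbb K$ along the curve $u=u_0+\eta(t)$ and regard them as functions of $t$.

Let $\deg$ denote the degree in $t$, with $\deg0=-\infty$. A nonzero $f\in\mathbb K$ is asymptotic to a nonzero multiple of $t^{\deg f}$. Its eventual sign makes $\mathbb K$ an ordered field. Projections, vertices and recession cones of a polyhedron $P$ over $\mathbb K$ are determined by finitely many signs, so they specialize to those of the real polyhedron $P(t)$ for large $t$.

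Call $t$ *generic* if no nonzero polynomial in $\mathbb Q[t,u]$ vanishes at $(t,u_0+\eta(t))$. Each such polynomial is a nonzero analytic function along the curve. Hence all but countably many $t$ are generic.

A matrix $Z\in\mathbb K^{N\times k}$, $1\le N\le p+1$, is *admissible* if it has the following properties:

- its rank is $N$;
- $Z^Ta_0$ is constant for some nonzero $a_0\in\mathbb Z^N$;
- over a common denominator, its entries have numerators of degree less than $D/(p+1)$ in $u$.

The matrices used below arise from the data through a bounded number of operations. These are adding rational constraints, turning inequalities into equations, rational linear substitutions, Fourier–Motzkin elimination, computing vertices, and a bounded number of field operations. Each operation increases the number of constraints and the degrees by amounts that do not depend on the numerical coefficients. All degrees are therefore bounded in terms of the data and $q$ alone. We fix $D$ accordingly, independently of $u_0$, so that the third property always holds.

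For a subspace $U\subset\mathbb C^N$ with basis $a_1,\dots,a_m$, let $\deg U$ be the largest degree in $t$ of a coordinate of

$$Z^Ta_1\wedge\dots\wedge Z^Ta_m,\tag{3.1}$$

with $u$ treated as an indeterminate. The zero subspace has degree $0$. A rational subspace and its complexification are denoted by the same letter.

**Definition 3.1** *An admissible matrix satisfies the integer Slater condition (the IS condition) if $\deg U\ge0$ for every rational subspace $U$.*

In our applications the columns of $Z$ generate the feasible polytope up to constant factors. We shall see that a failure of the IS condition forces the integer points to satisfy additional equations.

A curve $\varphi:[0,\infty)\to SL_r(\mathbb R)$ is *non-contracting* if $\varphi(t)v_1\wedge\dots\wedge\varphi(t)v_m\not\to0$ for all linearly independent $v_1,\dots,v_m\in\mathbb R^r$. We need the semialgebraic case of the main theorem of [3].

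**Theorem 3.1 (Bersudsky, Shah and Xing)** *Let $\varphi$ be continuous, semialgebraic and non-contracting. There are a closed subgroup $H$, generated by unipotent one-parameter subgroups, and an element $g_0$ such that $\varphi(t)H\to g_0H$ in $SL_r(\mathbb R)/H$ and the following holds. Let $G$ be a closed subgroup containing the curve, and let $\Gamma$ be a lattice in $G$. Then $H\subset G$, and the closure of $H\Gamma/\Gamma$ is an orbit of a closed connected subgroup $L\supset H$, with an invariant probability measure $\mu_L$. For every bounded continuous $f$ on $G/\Gamma$,*

$$\lim_{T\to\infty}\frac1T\int_0^Tf(\varphi(t)\Gamma)\,dt=\int f(g_0x)\,d\mu_L(x).$$

We refer to convergence of such averages as equidistribution. A set $\mathcal T\subset[0,\infty)$ has *density one* if $\mathcal T\cap[0,T]$ has measure $T-o(T)$.

**Lemma 3.2** *For every admissible $Z$ there are a nonzero rational subspace $W\subset\mathbb R^N$ and a set $\mathcal T$ of density one with the following properties.*

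*(i) Suppose that the IS condition fails. For each $R$ and all large $t\in\mathcal T$, every integer vector $z=Z(t)y$ with $|y|\le R$ is orthogonal to $W$.*

*(ii) Suppose that the IS condition holds. Then $W$ contains every subspace of degree $0$, and*

$$\inf\{{\rm dist}(Z^Ta,Z^TW) : a\in\mathbb Z^N\setminus W\}\to\infty\qquad(t\to\infty,\ t\in\mathcal T).\tag{3.2}$$

*Let the rows of the $r\times N$ matrix $M$ be a basis of $W\cap\mathbb Z^N$. There are a closed connected group $L\subset SL_r(\mathbb R)$ and a continuous curve $h(t)\in L$ such that $h(t)\mathbb Z^r$ is equidistributed in the closed orbit $L\mathbb Z^r$, and*

$$\pi(t)\stackrel{\rm def}{=}h(t)MZ(t)\to\pi,\qquad{\rm rank}\,\pi=r.\tag{3.3}$$

*Moreover, $a_0\in W$, and $a_0^TZ$ lies in the row space of $\pi$.*

*(iii) For finitely many matrices as in (ii), the tuple of lattices $h(t)\mathbb Z^r$ is equidistributed with respect to a homogeneous law.*

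**Proof.** *Step 1: a rational filtration.* Along the curve, the length of (3.1) has the exact order of a power of $t$. Denote the exponent by ${\rm ord}\,U$. The Hadamard–Fischer inequality for Gram determinants gives

$${\rm ord}(U+U')+{\rm ord}(U\cap U')\le{\rm ord}\,U+{\rm ord}\,U'.\tag{3.4}$$

The same inequality holds for $\deg$: apply it at a fixed $u$ where the leading coefficients concerned do not vanish.

The function $\deg$ takes finitely many values. Put $U_0=0$. Given $U_{i-1}\ne\mathbb C^N$, let $\mu_i$ be the minimum of

$$\frac{\deg U-\deg U_{i-1}}{\dim U-\dim U_{i-1}}\qquad\text{over }U\supsetneq U_{i-1}.$$

By (3.4) for $\deg$, a sum of minimizers is a minimizer. Let $U_i$ be the largest one. Then $\mu_1<\mu_2<\cdots$, and each $\mu_i$ has denominator at most $N$. Since $Z$ has rational coefficients, $\deg$ is invariant under all automorphisms of $\mathbb C$. Hence so is each $U_i$, which is therefore rational. Put $W=U_1$.

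*Step 2: comparison of ord and deg.* If $U$ is defined over $\overline{\mathbb Q}$, the leading coefficients in (3.1) do not vanish at $u_0$. Thus ${\rm ord}\,U=\deg U$.

For arbitrary $U$, the leading coefficient of a nonzero numerator in (3.1) is a nonzero polynomial in $u$ of degree less than $D$. Distinct monomials in $u-u_0$ of such degree become distinct powers of $t^{-\kappa}$, with exponents less than $D^{d-1}$. Along the curve, the modulus of this coefficient is therefore at least a positive constant times $t^{-1/(2p+2)}$. The remaining terms are smaller, so

$${\rm ord}\,U\ge\deg U-\frac1{2N}.\tag{3.5}$$

*Step 3: the quotients do not contract.* For $U_{i-1}\subset U\subset U_i$, put

$$f(U)=\deg U-\deg U_{i-1}-\mu_i(\dim U-\dim U_{i-1})\ge0.$$

Define $\tilde f(U)$ in the same way with ${\rm ord}\,U$ in place of $\deg U$. We claim that $\tilde f\ge0$. If $f(U)>0$, then $f(U)\ge1/N$, and (3.5) proves the claim.

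The subspaces with $f=0$ are closed under sums and intersections. In each dimension they form a variety defined over $\mathbb Q$, because $f(U)\le0$ is a system of rational linear equations in the Plücker coordinates. By the Nullstellensatz, a longest chain

$$U_{i-1}=Q_0\subsetneq\dots\subsetneq Q_m=U_i$$

of such subspaces can be chosen over $\overline{\mathbb Q}$. Then $\tilde f(Q_j)=0$ by Step 2. If $f(U)=0$, maximality of the chain forces $Q_{j-1}+(U\cap Q_j)$ to be $Q_{j-1}$ or $Q_j$. Hence (3.4) gives $\tilde f(U\cap Q_j)\ge\tilde f(U\cap Q_{j-1})$ for every $j$, and so $\tilde f(U)\ge0$.

Choose a basis of $(U_i\cap\mathbb Z^N)/(U_{i-1}\cap\mathbb Z^N)$, consisting of $r_i$ vectors. Apply $Z^T$ and project onto the orthogonal complement of $Z^TU_{i-1}$. Let $G_i(t)$ be the Gram matrix of the resulting vectors. Then $\det G_i\asymp t^{2r_i\mu_i}$, and the claim says that the semialgebraic curve

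$$\psi_i=(\det G_i)^{-1/(2r_i)}G_i^{1/2}\in SL_{r_i}(\mathbb R)$$

is non-contracting. (We extend it to small $t$ as a constant.) By Theorem 3.1, the lattices $\psi_i(t)\mathbb Z^{r_i}$ are equidistributed with respect to a probability measure. Consequently, on a set $\mathcal T$ of density one, all successive minima of the $i$th projected lattice lie between $t^{\mu_i-1/(2N)}$ and $t^{\mu_i+1/(2N)}$, for every $i$.

*Step 4: conclusion.* If the IS condition fails, then $\mu_1\le-1/N$. For $t\in\mathcal T$, the space $W$ is spanned by integer vectors $a$ with $|Z^Ta|\le t^{-1/(2N)}$. The integers $a^Tz=(Z^Ta)^Ty$ then vanish for large $t$. This proves (i).

If the IS condition holds, the line through $a_0$ has degree $0$. Thus $\mu_1=0$, and $W$ contains all subspaces of degree $0$. An integer vector $a\notin W$ lies in $U_i\setminus U_{i-1}$ for some $i\ge2$, where $\mu_i\ge1/N$. This gives (3.2).

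The curve $\varphi=\psi_1^{-T}$ is non-contracting, since its action on a wedge product is isometric to that of $\psi_1$ on the Hodge dual. The rows of $\varphi MZ$ are orthogonal, and their common length has a positive limit. This matrix is semialgebraic in $t$, so it converges to a matrix of rank $r$. By Theorem 3.1 and a local section of the quotient by $H$, we can write $\varphi(t)=\beta(t)h(t)$ with $h(t)\in H\subset L$ and $\beta(t)\to g_0$. This gives (3.3) and the equidistribution. The row space of $\pi(t)$ contains $a_0^TZ$ and converges to that of $\pi$. So (ii) holds.

A block diagonal curve with semialgebraic non-contracting blocks is non-contracting. Indeed, the volume of a subspace of a direct sum is at least the volume of its intersection with the first summand times the volume of its projection to the second. Apply Theorem 3.1 to the block diagonal curve formed by the $\varphi$'s, with $G=\prod SL_r(\mathbb R)$. Since the $\beta$'s converge, (iii) follows. $\square$

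The next lemma says that, under (3.2), only the integrality of $Mz$ matters in the limit.

**Lemma 3.3** *Let $Y$ be a real $N\times k$ matrix of rank $N$. Let $W$ be a rational subspace, and let the rows of $M$ be a basis of $W\cap\mathbb Z^N$. Suppose that ${\rm dist}(Y^Ta,Y^TW)\ge\Omega$ for all $a\in\mathbb Z^N\setminus W$. If $MYy$ is integer, there is $\hat y$ such that*

$$Y\hat y\in\mathbb Z^N,\qquad MY\hat y=MYy,\qquad|\hat y-y|\le c_N/\Omega,$$

*where $c_N$ depends only on $N$.*

**Proof.** Complete $M$ by rows $M'$ to a unimodular matrix. The orthogonal projections of the rows of $M'Y$ onto $\ker MY$ generate a lattice with no nonzero vector shorter than $\Omega$. By the transference theorem [7, Chapter XI], its dual lattice, taken in its span, has covering radius at most $c_N/\Omega$. The vectors $v$ in this span for which $M'Y(y+v)$ is integer form a coset of the dual lattice. Take the shortest such $v$ and put $\hat y=y+v$. $\square$

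Consider now a finite family of admissible matrices. For each member satisfying the IS condition, suppose that finitely many nonzero linear forms $\lambda$ on $\mathbb R^r$ have been *marked*. For a marked form put

$$V_\lambda={\rm span}\{z\in\mathbb Z^N : \lambda(Mz)=0\}.$$

This is a proper rational subspace of $\mathbb R^N$.

Call $l\in L$ *regular* if, for every marked $\lambda$ and every $v\in\mathbb Z^r$, each of the functions $g\mapsto\lambda(gv)$ and $g\mapsto\lambda(g^{-T}v)$ either is nonzero at $l$ or vanishes on all of $L$. These functions are analytic and $L$ is connected, so almost every $l$ is regular. Regularity depends only on the lattice $l\mathbb Z^r$.

**Definition 3.2** *A sequence $t_j\to\infty$ is typical for the family if, for large $j$, the number $t_j$ is generic and lies in all the sets $\mathcal T$, and if, for each member satisfying the IS condition,*

$$h(t_j)=l_j\gamma_j,\qquad\gamma_j\in L\cap SL_r(\mathbb Z),\qquad l_j\to l,$$

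*with $l$ regular. The lattices $\Lambda=l\mathbb Z^r$ are the limit lattices of the sequence.*

**Lemma 3.4** *(i) Let $T_j\to\infty$, and let $\sigma'>0$ have a density. There are random variables $t_j$, distributed as $T_j\sigma'$, that almost surely form a typical sequence. Its limit lattices have the homogeneous law of Lemma 3.2(iii).*

*(ii) Let $Z$ be a member satisfying the IS condition. Along a typical sequence, let $y_j\to y$ and $z_j=Z(t_j)y_j\in\mathbb Z^N$. Then there is $v\in\mathbb Z^r$ with $\pi y=lv$ and $Mz_j=\gamma_j^{-1}v$ for large $j$. If $\lambda(\pi y)=0$ for a marked $\lambda$, then $z_j\in V_\lambda$ for large $j$.*

**Proof.** Equidistribution and the density-one property pass from the uniform law on $[0,T]$ to the law of $T\sigma'$, first for step densities and then by $L^1$ approximation. Apply Skorokhod's representation theorem to the tuple consisting of $1/t$, the indicators of the sets $\mathcal T$, and the lattices $h(t)\mathbb Z^r$. A closed orbit $L\mathbb Z^r$ is homeomorphic to $L/(L\cap SL_r(\mathbb Z))$, so convergence of the lattices gives the required factorization. This proves (i).

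In (ii), $l_j\gamma_jMz_j=\pi(t_j)y_j\to\pi y$. The integer vectors $\gamma_jMz_j$ therefore converge, and are eventually equal to some $v$. If $\lambda(lv)=0$, regularity gives $\lambda(Mz_j)=\lambda(\gamma_j^{-1}v)=0$. $\square$

## 4 Proof of Theorem 2.1

By a *system* we mean a set $P\subset\mathbb K^N\times\mathbb K^s$ that is defined by finitely many strict or non-strict linear inequalities in $(z,w)$ and lies in a hyperplane $a_0^Tz=1$ with $a_0\in\mathbb Z^N$. Put

$$S_P(t)=\{w : (z,w)\in P(t)\text{ for some }z\in\mathbb Z^N\}.$$

Taking $z=(1,x_1,\dots,x_p)$ and eliminating the continuous variables, we represent (1.3) as ${\rm cl}\,S_P(t)$ with $N=p+1$.

For a proper rational subspace $V\subset\mathbb R^N$, the *augmented system* $P|V$ is obtained by adding the constraint $z\in V$ and passing to a basis of $V\cap\mathbb Z^N$. It has fewer integer variables, and $S_{P|V}(t)\subset S_P(t)$.

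**Proposition 4.1** *Let $P$ be a system with $N\le p+1$, and let $D$ be chosen for it as in Section 3. There are a finite family of admissible matrices with marked forms, and constant matrices $B_i,C_i,\pi_i$, such that along every typical sequence $S_P(t_j)$ converges to the set (1.4) formed with the limit lattices.*

**Proof.** We use induction on $N$. Empty systems, which include all those with $N=0$, need no argument. Whenever we use the induction hypothesis, we include the corresponding family in ours.

*Step 1.* Replace each non-strict inequality by an equation or by a strict inequality, in all possible ways. Limits commute with finite unions, so we may assume that $P$ is nonempty and is given by equations and strict inequalities. Let $\bar P$ be its closure.

Suppose that some nonzero $\alpha\in\mathbb K^N$ satisfies $\alpha^Tz=0$ on $P$. For generic $t$, an integer solution of $\alpha(t)^Tz=0$ satisfies $\alpha^Tz=0$ in $\mathbb K$. These solutions span a proper rational subspace $V$, and $S_P(t)=S_{P|V}(t)$. We may therefore assume that the $z$-components of $P$ span $\mathbb K^N$.

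*Step 2.* Suppose that the cone $K=\{z : (z,0)\text{ is a recession direction of }\bar P\}$ is nonzero. Let $U$ be the smallest rational subspace whose extension to $\mathbb K$ contains $K$. Then $a_0\perp U$.

For large generic $t$, the image of $K(t)$ in the torus $U/(U\cap\mathbb Z^N)$ is dense. Indeed, its closure is a compact semigroup, hence a subgroup. A character trivial on it is an integer functional on $U$ that vanishes on $K(t)$. This functional then vanishes on $K$, and hence on $U$.

Let $P'$ be the image of $P$ modulo $U$, with the quotient lattice. Clearly $S_P(t)\subset S_{P'}(t)$. Conversely, let $(z,w)\in P(t)$ with $z\in\mathbb Z^N+U$. By density, there are $z'\in z+U$, arbitrarily close to $z$, and $v\in K(t)$ with $z'+v\in\mathbb Z^N$. By Step 1, there is $w'$ close to $w$ with $(z',w')\in P(t)$. Then $(z'+v,w')\in P(t)$. Thus $S_P(t)$ and $S_{P'}(t)$ have the same closure, and induction applies. We may now assume that $K=\{0\}$.

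*Step 3.* If the minimum of $\|w\|$ over $\bar P(t)$ tends to infinity, then $S_P(t)\to\emptyset$. Otherwise, choose an integer $R$ such that this minimum is eventually at most $R-1$. The polytope $\bar P\cap\{\|w\|\le R\}$ has the same linear span as $P$. Among its vertices choose a basis of this span with the largest absolute determinant, and let these vertices be the columns of $\binom ZC$.

Then $Z$ is admissible, $Z^Ta_0=\mathbf 1$, and $C(t)$ tends to a matrix $C_\infty$. Moreover,

$$P=\{(Zy,Cy) : \mathbf 1^Ty=1,\ By>0\}$$

for some matrix $B$, one of whose rows we take to be $\mathbf 1^T$. The unit vectors $y$ give points of $\bar P$, so $B\ge0$. Scale each row of $B$ to have largest entry $1$. Then $B(t)\to B_\infty$, and the open cone $O=\{y:B_\infty y>0\}$ contains $\mathbf 1$.

By Cramer's rule, $\|y\|\le1$ on the polytope. Join an arbitrary point of $P(t)$ to a point of $\bar P(t)$ with $\|w\|\le R-1$. Convexity gives

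$$\|y\|\le c'(1+\|C(t)y\|)\quad\text{on }P(t),\tag{4.1}$$

with $c'$ independent of $t$.

*Step 4.* Suppose that $Z$ fails the IS condition. By (4.1) and Lemma 3.2(i), the sets $S_P(t_j)$ and $S_{P|W^\perp}(t_j)$ eventually coincide in every bounded region. Induction applies.

*Step 5.* Suppose that $Z$ satisfies the IS condition. The open polyhedral cone $\pi(O)$ is given by finitely many inequalities $\lambda>0$. Mark these forms. For a typical sequence with limit lattice $\Lambda$, put

$$\Theta_0={\rm cl}\,\{C_\infty y : y\in O,\ \mathbf 1^Ty=1,\ \pi y\in\Lambda\}.$$

We claim that

$$\lim S_P(t_j)=\Theta_0\cup\bigcup_\lambda\lim S_{P|V_\lambda}(t_j).\tag{4.2}$$

The limits on the right exist and have the required form by induction.

Let $y\in O$, $\mathbf 1^Ty=1$ and $\pi y=lv$ with $v\in\mathbb Z^r$. Since $\pi$ is onto, there are $y_j\to y$ with $\pi(t_j)y_j=l_jv$. Then $MZy_j=\gamma_j^{-1}v$ is integer. By (3.2) and Lemma 3.3, there are $\hat y_j\to y$ with $Z\hat y_j\in\mathbb Z^N$. The integers $\mathbf 1^T\hat y_j=a_0^TZ\hat y_j$ tend to $1$, so they eventually equal $1$. Also $B(t_j)\hat y_j>0$ for large $j$. Hence $C_\infty y$ is a limit of points of $S_P(t_j)$. It follows that the right side of (4.2) lies in the lower limit of $S_P(t_j)$.

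Conversely, let $w_j=C(t_j)y_j\in S_P(t_j)$ tend to $w$ along a subsequence. By (4.1), we may assume that $y_j\to y$. Then $y\in{\rm cl}\,O$ and $\mathbf 1^Ty=1$, and Lemma 3.4(ii) gives $\pi y\in\Lambda$.

If $\lambda(\pi y)=0$ for a marked form, the same lemma gives $w_j\in S_{P|V_\lambda}(t_j)$ for large $j$. Otherwise $\pi y=\pi y^o$ for some $y^o\in O$. Since $\mathbf 1^T$ lies in the row space of $\pi$, we have $\mathbf 1^Ty^o=1$. All points of the segment $(y,y^o]$ then satisfy the conditions in the definition of $\Theta_0$. Thus $w\in\Theta_0$, and (4.2) is proved. $\square$

**Proof of Theorem 2.1.** For $\omega=(1,u_0)$, let $\Theta_\omega$ be the set given by Proposition 4.1, with the lattices distributed as in Lemma 3.2(iii). By Lemma 3.4(i), ${\rm cl}\,S_P(T_j\sigma')$ converges in distribution to $\Theta_\omega$ whenever $T_j\to\infty$ and $\sigma'$ has a density. Lemma 3.1, applied to continuous functions of $S$, gives (i).

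Statement (ii) is the case $s=0$, in which there are only two closed sets.

For (iii), take $\alpha\in\mathbb Q$. The event $Y>\alpha$ means that (1.2) remains feasible after adding the constraint $t^{q\rho}(\langle c,x\rangle-e)>\alpha$. Proposition 4.1 allows strict inequalities, so the probability of this event converges, as in (ii). Convergence for all rational $\alpha$ implies convergence in distribution in $[-\infty,\infty]$. The last assertion follows from (i), because the supremum is continuous on the closed subsets of a fixed half-line $(-\infty,R]$. $\square$

## 5 Orders of the integrality gap

Theorem 2.1 alone does not exclude that every power normalization gives a trivial limit, as a logarithmic factor would cause. We now rule this out for the integrality gap, under one more assumption.

**Assumption $(H_3)$:** *The polyhedron $\{x\in\mathbb R^n:A(\varepsilon)x\le b(\varepsilon)\}$ is bounded for each $\varepsilon$ near $0$ at which the data are defined. The bound may depend on $\varepsilon$.*

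Let $\bar F(\varepsilon)$ be the value of the linear relaxation. Put $\Delta(\varepsilon)=\bar F(\varepsilon)-F^*(\varepsilon)$, with $\Delta(\varepsilon)=\infty$ if $\theta(\varepsilon)=\emptyset$.

**Theorem 5.1** *Let Assumptions $(H_1)$–$(H_3)$ hold. For every $\rho\in\mathbb Q$, the variable $\|\varepsilon\|^{-\rho}\Delta(\varepsilon)$ converges in distribution to a variable $\Delta_\rho\in[0,\infty]$. There is a finite set $\mathcal R\subset\frac1{(p+1)!}\mathbb Z$, independent of the law of $\xi$, such that*

$$\lim_{\delta\downarrow0}\mathbb P\{0<\Delta(\delta\xi)<\infty\}=\sum_{\rho\in\mathcal R}\mathbb P\{0<\Delta_\rho<\infty\}.\tag{5.1}$$

For the proof of (5.1) we take $q=(p+1)!$. The data then lie in the subfield $\mathbb K_0=\mathbb Q(t^q,u)$, in which all degrees are multiples of $q$.

**Lemma 5.1** *Let the system $P$ be a closed polytope over $\mathbb K_0$, with $N\le p+1$, $s=1$ and $w\ge0$, and let $g(t)=\inf S_P(t)$. There is a finite family with marked forms such that every typical sequence has a subsequence along which $g=0$, or $g=\infty$, or $g\asymp t^\nu$ for an integer $\nu$. Here $|\nu|$ is bounded in terms of the number and the degrees of the constraints.*

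**Proof.** We use induction on $N$. The family will contain the families of finitely many augmented systems $P|V$. If the optimal points lie in one of these subspaces $V$ along a subsequence, the induction hypothesis finishes the proof. In particular, as in Step 1 above, we may assume that the $z$-components of $P$ span $\mathbb K^N$.

Let $(v_i,w_i)$ be the vertices of $P$. Subtracting $\min w_i$, which is zero or of integer order, we may assume that $w_0=0$. We may also assume that some $w_i$ is nonzero.

*Step 1: the family.* Given an integer $\nu$, call a vertex *low* if $\deg w_i<\nu$ and *high* otherwise. Let $Z'$ have the columns $v_i$ for the low vertices, and let $Z''$ have the columns $(v_i-v_0)/w_i$ for the high vertices. For $\tau>0$ put

$$Z_\tau=[Z',\ \tau Z''].$$

This matrix has rank $N$, and $a_0^TZ_\tau=(\mathbf 1^T,0)$.

Let $\nu_+=\max\deg w_i$. Choose $\nu_-\le\nu_+$ so small that, for $\nu=\nu_-$, all low vertices have $w_i=0$ and one of the following holds:

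- $Z'$ has rank less than $N$, and $Z_{t^\nu}$ fails the IS condition;
- $Z'$ has rank $N$, and $|t^\nu Z''^Ta|\le|Z'^Ta|$ for all $a$ and large $t$.

The first alternative can be arranged because every nonzero maximal minor then uses a column of $Z''$.

For each $\nu\in[\nu_-,\nu_+]$, include $Z_{t^\nu}$ and $Z_{t^{\nu-1}}$ in the family. If one of them fails the IS condition, include the family of $P|W^\perp$. If it satisfies the condition, split its limit (3.3) into blocks $[\pi',\pi'']$. Mark the nonzero columns of $\pi''$, viewed as forms. Also mark forms whose kernels cover the boundary of the cone generated by the columns of $\pi'$. Include the families of all the systems $P|V_\lambda$.

*Step 2: an intermediate order.* Take a typical sequence and write $g_j=g(t_j)$. Suppose that no subsequence has the asserted form. Since $g_j=O(t_j^{\nu_+})$ when it is finite, we can pass to a subsequence and find $\nu\in[\nu_-,\nu_+]$ such that

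$$0<g_j=o(t_j^\nu),\qquad\text{and either }\nu=\nu_-\text{ or }t_j^{\nu-1}=o(g_j).$$

In both cases the low vertices have $w_i=o(g_j)$.

Write an optimal point as a convex combination of the vertices, with weights $\alpha_i$. Its integer part is

$$z_j=Z'y_j'+t_j^\nu Z''y_j'',$$

where $y_j'$ lies in the standard simplex and $y_j''=(\alpha_iw_i/t_j^\nu)_{i\text{ high}}\to0$. We may assume that $y_j'\to y'$.

By our supposition, the $z_j$ eventually avoid the subspaces of Step 1. So $Z_{t^\nu}$ satisfies the IS condition. Let $W,M,h,\pi$ refer to this matrix. By Lemma 3.4(ii), $\pi'y'=lv$ lies in the interior of the cone generated by $\pi'$. Thus $\pi'$ has rank $r$, and $lv=\pi'y^o$ for some $y^o>0$. Since $Z_{t^\nu}^TM^T=\pi(t)^Th(t)^{-T}$, we also obtain

$$|Z'^Ta|\asymp|Z_{t^\nu}^Ta|\quad\text{uniformly for }a\in W.\tag{5.2}$$

*Step 3: $Z_{t^{\nu-1}}$ satisfies the IS condition.* The degree of a rational subspace $U$ with respect to $Z_{t^m}$ has the form

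$$\max_{0\le i\le N}(d_i+im),\qquad d_i\in q\mathbb Z\cup\{-\infty\}.$$

For $i\ge1$, a positive term $d_i+i\nu$ is a multiple of $i$, and hence at least $i$. So a degree that is positive at $m=\nu$ is nonnegative at $m=\nu-1$. If the degree is zero at $m=\nu$, then $U\subset W$, and by (5.2) it is zero at $m=\nu-1$ as well. We use tildes for the objects attached to $Z_{t^{\nu-1}}$.

*Step 4: rounding is possible at the scale $g_j$.* We show that

$$\inf\{{\rm dist}(Z_{g_j}^Ta,Z_{g_j}^TW) : a\in\mathbb Z^N\setminus W\}\to\infty.\tag{5.3}$$

Suppose not. The lattices $Z_{g_j}^T(W\cap\mathbb Z^N)$ have bounded bases, because $g_j\le t_j^\nu$ and the lattices $h(t_j)\mathbb Z^r$ converge. Hence, along a subsequence, there are $a_j\in\mathbb Z^N\setminus W$ with $|Z_{g_j}^Ta_j|$ bounded. It suffices to show that $|t_j^\nu Z''^Ta_j|$ is bounded, since this contradicts (3.2) for $Z_{t^\nu}$. For $\nu=\nu_-$, that follows from the choice of $\nu_-$.

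Let $\nu>\nu_-$. Then $|Z_{t^{\nu-1}}^Ta_j|$ is bounded, so (3.2) gives $a_j=\tilde M^Tb_j$ with $b_j$ integer. The vectors $\tilde h(t_j)^{-T}b_j$ are bounded. Along a further subsequence, $\tilde\gamma_j^{-T}b_j$ is therefore a constant integer vector $b$. Since $t_j^{\nu-1}Z''^Ta_j\to0$, we get $\tilde\pi''^T\tilde l^{-T}b=0$. By regularity of $\tilde l$,

$$\tilde\pi''^Tk^{-T}b_j=0\quad\text{for all }k\in\tilde L.$$

Let $Q$ be the span of all integer vectors that have this property of $b_j$. Since $\tilde h(t)\in\tilde L$, (3.3) implies

$$|t^{\nu-1}Z''^Ta|=o(|Z'^Ta|)\quad\text{uniformly for }a\in\tilde M^TQ.$$

Let the columns of $J$ be a rational basis of $\tilde M^TQ$. The supremum of $|Z''^Ta|/|Z'^Ta|$ on this space is the norm of $Z''^TJ(Z'^TJ)^+$, where $+$ denotes the pseudoinverse. This matrix has entries in $\mathbb K$, so its norm is zero or has integer order. Being $o(t^{1-\nu})$, the norm is $O(t^{-\nu})$. Thus $|t_j^\nu Z''^Ta_j|$ is bounded, and (5.3) follows.

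*Step 5: a better integer point.* Fix $y''>0$ with $\mathbf 1^Ty''=1/2$. Since $h(t_j)MZ_{g_j}\to[\pi',0]$, there are $y_j^o\to y^o$ with

$$MZ_{g_j}(y_j^o,y'')=\gamma_j^{-1}v=Mz_j.$$

By (5.3) and Lemma 3.3, there are $(\hat y_j',\hat y_j'')\to(y^o,y'')$ such that $\hat z_j=Z_{g_j}(\hat y_j',\hat y_j'')$ is integer and $M\hat z_j=Mz_j$. Since $a_0\in W$, we have $\mathbf 1^T\hat y_j'=1$.

The vector $\hat z_j$ is a combination of the $v_i$ with weights summing to one. The high vertices have the positive weights $g_j\hat y''_{j,i}/w_i$, which tend to $0$. The weights of the low vertices tend to $y^o>0$. So for large $j$ the combination is convex, and its $w$-component is $(1/2+o(1))g_j$. This contradicts the definition of $g_j$. $\square$

**Proof of Theorem 5.1.** Along each curve, either the relaxation is eventually empty, or $\bar F$ eventually equals the objective value at a fixed vertex. This value is an element of $\mathbb Q(t^q,u)$ with bounded degrees.

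Given $\rho$, choose $q$ with $q\rho\in\mathbb Z$ and apply Proposition 4.1 to $w=t^{q\rho}(\bar F-\langle c,x\rangle)\ge0$. The infimum is continuous on the closed subsets of $[0,\infty)$. Lemmas 3.4(i) and 3.1 then give the first assertion.

Now take $q=(p+1)!$ and apply Lemma 5.1 to $w=\bar F-\langle c,x\rangle$. The bound on $|\nu|$ is independent of $u_0$. Let $\mathcal R$ consist of the corresponding numbers $-\nu/q$. Put $m(\varepsilon)=0$ if $\Delta(\varepsilon)\in\{0,\infty\}$, and otherwise

$$m(\varepsilon)=\min_{\rho\in\mathcal R}\big|\log(\|\varepsilon\|^{-\rho}\Delta(\varepsilon))\big|.$$

Subsequences of typical sequences are typical, so $m$ is bounded along every typical sequence. By Lemmas 3.4(i) and 3.1, $\mathbb P\{m(\delta_j\xi)>R_j\}\to0$ whenever $\delta_j\downarrow0$ and $R_j\to\infty$. Hence

$$\lim_{R\to\infty}\limsup_{\delta\downarrow0}\mathbb P\{m(\delta\xi)>R\}=0.$$

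For fixed $R$ and small $\varepsilon$, the events $|\log(\|\varepsilon\|^{-\rho}\Delta)|\le R$, $\rho\in\mathcal R$, are disjoint. For all but countably many $R$, their probabilities tend to $\mathbb P\{|\log\Delta_\rho|\le R\}$. Letting $R\to\infty$ gives (5.1). $\square$

## 6 Pointwise limits

Our limit theorems disregard a set of parameters of vanishing probability. The next result shows that the behavior on that set cannot be determined by any algorithm. Diophantine equations are encoded in a related way by generalized polynomials in [1].

**Theorem 6.1** *No algorithm decides whether $\lim_{\varepsilon\downarrow0}F^*(\varepsilon)$ exists for programs (1.1)–(1.2) with $d=1$, $p=n$ and data in $\mathbb Z[\varepsilon]$. This remains true if the relaxation is bounded and $F^*(\varepsilon)\in\{0,1\}$ for each $\varepsilon>0$.*

**Proof.** By Matiyasevich's theorem [15], it is undecidable whether a system of quadratic equations with integer coefficients has a solution $m\in\mathbb Z_+^k$. Given such a system, replace each product $m_im_j$ by a new integer variable $m_{ij}$. Put $t=1/\varepsilon$, introduce integer variables $z_i,z_{ij}$, and abbreviate

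$$\phi_i=t^{4i}-z_i,\qquad\psi_{ij}=z_{ij}-t^{4i}z_j-t^{4j}z_i+t^{4i+4j}.$$

Add the linear constraints

$$0\le\phi_i\le\tfrac12,\quad 0\le m_i\le t\phi_i\le m_i+t^{-2},\quad 0\le\psi_{ij}\le\tfrac12,\quad 0\le t^2\psi_{ij}-m_{ij}\le\tfrac12.\tag{6.1}$$

The number $\psi_{ij}-\phi_i\phi_j=z_{ij}-z_iz_j$ is an integer in $[-\frac14,\frac12]$, so $\psi_{ij}=\phi_i\phi_j$. For $t\ge3$, the first two constraints give

$$0\le t^2\phi_i\phi_j-m_im_j\le t^{-1}+t^{-4}<\tfrac12.$$

Hence $m_{ij}=m_im_j$, and feasibility for some $t\ge3$ yields a solution of the quadratic system.

Conversely, let $m$ be a solution and let $T$ be large. Suppose that $t^{4i}$ increases by at least $2$ on an interval $I\subset[T,2T]$. For $i=1$ we can take $I=[T,2T]$. Choose an integer $z_i$ such that $t^{4i}$ runs through $[z_i,z_i+1]$ on $I$. There $t\phi_i$ increases from $0$ to at least $T$, with derivative $O(T^{4i})$. So the first two constraints in (6.1) hold on a subinterval whose length is at least a positive constant times $T^{-4i-2}$. On this subinterval $t^{4i+4}$ increases by at least $2$, and we can continue with $i+1$. Finally, put $z_{ij}=z_iz_j$ and $m_{ij}=m_im_j$. The constraints are thus feasible for arbitrarily large $t$.

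Multiply every constant term of the system by an integer variable $x_0\in[0,1]$, clear denominators, and maximize $x_0$. The relaxation is bounded and contains the origin. The value is $1$ if the preceding system is feasible, and $0$ otherwise. It is $0$ whenever the fractional part of $t^4$ exceeds $1/2$. Hence the limit exists exactly when the quadratic system has no solution. $\square$

**Remark 6.1** Auxiliary continuous variables satisfying $x'=\varepsilon x$ reduce polynomial data to data of degree one. Theorem 6.1 therefore also applies to mixed-integer programs with the linear perturbations $A^{(0)}+\varepsilon A^{(1)}$ considered in [2].
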